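\documentclass{article}

\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\MI}{\operatorname{I}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{auxiliary}[definition]{Auxiliary Result}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

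\title{On the Vapnik--Chervonenkis Inequality under Dependence \\ via Approximate Tensorization of Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that approximate tensorization of entropy (ATE) by itself implies a distribution-free uniform law of large numbers for Vapnik--Chervonenkis (VC) classes. If $n$ observations in an arbitrary measurable space satisfy ATE with constant $\kappa$, then the expected uniform deviation of their empirical measure over any countable class of VC dimension $d$ is at most
\[
C\sqrt{\kappa d/n}+C\kappa^2d^4\log^6(en)/n .
\]
The first term is optimal in all three parameters, so the worst-case rate is determined up to a universal constant once $n\geq\kappa^3d^7\log^{12}(e\kappa d)$. We make no assumption on densities, conditional measures, mixing coefficients or bracketing numbers. In place of symmetrization, the proof repeatedly resamples the worst set through small disjoint subsamples, between which ATE forces hypercontractivity. Concentration of sums would not suffice: we construct samples that obey every Chernoff bound for independent sums up to a factor two, but for which uniform convergence fails on a class of VC dimension at most two. As applications we obtain, under ATE, the fundamental theorem of statistical learning and asymptotic equicontinuity for countable classes, and a multivariate Dvoretzky--Kiefer--Wolfowitz inequality.
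\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Most guarantees for estimators that are selected using the data rest on a uniform law of large numbers. The basic one is due to \citet{vc1971}. For a random vector $X=(X_1,\dots,X_n)\in\cX^n$ and a measurable set $A\subseteq\cX$, write
\[
N(A):=\sum_{i=1}^n\ind{X_i\in A},\qquad \bar P(A):=\frac1n\sum_{i=1}^n\P(X_i\in A),\qquad \Delta(A):=\frac{N(A)}n-\bar P(A).
\]
The VC dimension of a class $\cA$ of sets is the largest size of a finite $F\subseteq\cX$ all of whose subsets have the form $A\cap F$ with $A\in\cA$. For independent observations and a countable class of VC dimension $d$,
\begin{equation}\label{eq:iid}
\E\sup_{A\in\cA}|\Delta(A)|\lesssim\sqrt{d/n},
\end{equation}
whatever the distribution and however large the space $\cX$ (see \citealp[Chapter 13]{blm2013}).

The textbook treatment of this supremum has two halves. McDiarmid's inequality shows that it is close to its mean, and symmetrization followed by chaining bounds the mean. \citet{roth2026} recently made the case for carrying such arguments over to dependent data by means of the following condition, which goes back to \citet{marton2013} and \citet{cmt2015}.

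\begin{definition}[Approximate Tensorization of Entropy]
The vector $X$ satisfies $\kappa$-ATE, where $\kappa\geq1$, if for all bounded measurable $f:\cX^n\to[0,\infty)$,
\[
\Ent(f(X))\leq\kappa\sum_{i=1}^n\E\big[\Ent(f(X)\mid X_{-i})\big].
\]
\end{definition}

Product measures satisfy $1$-ATE. Constants independent of $n$ are known for many spin systems \citep{clv2021} and for strongly log-concave, log-smooth measures of bounded condition number \citep{alz2026}. ATE implies McDiarmid's inequality with $n$ replaced by $n/\kappa$, so the first half of the argument survives. \citet[Theorem 4.9]{roth2026} combines it with bracketing and obtains a Dvoretzky--Kiefer--Wolfowitz (DKW) inequality, which is the case of half-lines in $\R$.

For the second half there is no evident substitute. Symmetrization exchanges an arbitrary set of entries of $X$ with those of an independent copy, and this changes the law of $X$ unless it is a product. Bracketing does not help either, because bracketing numbers cannot be bounded in terms of the VC dimension. This leaves the question:
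\begin{center}
\textit{Does ATE alone imply the Vapnik--Chervonenkis inequality?}
\end{center}

We show that it does, up to a term of lower order in $n$. By Theorem \ref{thm:main}, under $\kappa$-ATE every countable class of VC dimension $d$ satisfies
\begin{equation}\label{eq:intro}
\E\sup_{A\in\cA}|\Delta(A)|\lesssim\sqrt{\frac{\kappa d}n}+\frac{\kappa^2d^4\log^6(en)}n .
\end{equation}
By Proposition \ref{prop:lower} the first term cannot be improved. Hence, beyond a sample size polynomial in $\kappa$ and $d$, the effective sample size for uniform convergence is $n/\kappa$, as it is for a single statistic.

Earlier extensions of \eqref{eq:iid} follow three routes. For time series, one couples distant blocks with independent copies, which requires $\beta$-mixing \citep{yu1994}. Alternatively, one uses brackets. \citet{an2010,an2012} showed that countable VC classes have finite bracketing numbers and obey the uniform law under every stationary ergodic process, but this gives no distribution-free rate. Closest to our setting is the work of \citet{dddj2019} on data without a temporal order. They proved learnability under Dobrushin's condition and uniform convergence under a stronger bound on logarithmic influences. Uniform convergence under Dobrushin's condition itself is the subject of a recent preprint \citep{dobrushin2026}.

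ATE provides none of the quantities these approaches use. For an example, take $k$ independent copies of a well-conditioned Gaussian vector in $\R^n$, and let $X_i\in\R^k$ collect their $i$-th entries. The ATE constant is bounded uniformly in $k$ \citep{alz2026}. However, every nonzero Dobrushin influence equals one, and as $k\to\infty$ the total variation distance between any correlated pair $(X_i,X_j)$ and the product of its marginals tends to one. In particular, one observation can determine a set of arbitrarily small probability that contains all the others.

Such sets are the difficulty in proving \eqref{eq:intro}. Chaining reduces the problem to showing that no set of tiny probability in a VC class contains many observations, and there is no lower limit on the probabilities that must be considered. We take the set that contains the most observations and repeatedly replace it by a posterior sample given a labeled subsample. ATE implies that small disjoint subsamples form a hypercontractive pair. Passing through a sequence of them therefore weakens the dependence of the set on the data \emph{at all scales simultaneously}. A combinatorial lemma chooses the subsamples so that the set keeps most of its observations along the way. The two facts are compatible only if it had few observations to begin with.

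Several ingredients are known. Bounding the bias of a selected set by mutual information is due to \citet{rz2016} and \citet{xr2017}. Describing a set by a labeled subsample is the idea of sample compression \citep{lw1986,my2016}. The relation between entropy inequalities, hypercontractivity and the spreading of small sets is classical \citep{ag1976,cc2009}. To our knowledge, the resampling argument under ATE and the combinatorial lemma are new.

\subsection{Organization}

Section \ref{sec:main} states the main theorem and reduces it to two propositions on sets of small probability. These are proved in Section \ref{sec:small}, whose core is Subsections \ref{sec:game} and \ref{sec:verysmall}. Section \ref{sec:opt} gives the matching lower bound and shows that concentration of sums cannot replace ATE. Section \ref{sec:app} contains applications and Section \ref{sec:conc} open questions. Standard facts are collected in the appendix.

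\subsection{Notation}

Throughout, $d\geq1$ and $L:=\log(en)$. We write $a\lesssim b$ if $a\leq Cb$ for a universal constant $C$. For $S\subseteq[n]$, let $X_S:=(X_i)_{i\in S}$ and $X_{-i}:=X_{[n]\setminus\{i\}}$. The Hamming distance is $d_H$. For $Z\geq0$ and a $\sigma$-field $\mathcal F$, put
\[
\Ent(Z\mid\mathcal F):=\E[Z\log Z\mid\mathcal F]-\E[Z\mid\mathcal F]\log\E[Z\mid\mathcal F],
\]
and write $\Ent(Z)$ if $\mathcal F$ is trivial. Relative entropy and mutual information are $\KL(\cdot\|\cdot)$ and $\MI(\cdot\,;\cdot)$. The law of $X$ is $\nu$, with marginals $\nu_S$ and $\nu_i$. Its total correlation is
\[
\tau:=\KL(\nu\,\|\,\nu_1\otimes\dots\otimes\nu_n)\in[0,\infty].
\]
The \emph{trace} of a set $A$ on $X_S$ is the vector $(\ind{X_i\in A})_{i\in S}$.

\section{The Vapnik--Chervonenkis Inequality}\label{sec:main}

\subsection{Main Result}

\begin{theorem}[VC Inequality under ATE]\label{thm:main}
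Let $X\in\cX^n$ satisfy $\kappa$-ATE. Let $\cA$ be a countable class of measurable sets of VC dimension at most $d$, and let $v\in(0,1]$ satisfy $\bar P(A)\leq v$ for all $A\in\cA$. Then
\[
\E\sup_{A\in\cA}|\Delta(A)|\lesssim\sqrt{\frac{\kappa d\,v\log(e/v)}n}+\frac Rn,
\]
where
\[
R:=\min\Big\{\kappa^2d^4L^6,\ \kappa dL\big(\kappa+L+\log(1+\tau)\big)\Big\}.
\]
For every $t>0$, the supremum exceeds its mean by $t$ with probability at most $2\exp(-2nt^2/\kappa)$.
\end{theorem}

\begin{remark}
One may always take $v=1$, and $\tau$ may be infinite. The first expression for $R$ gives \eqref{eq:intro}, and hence
\begin{equation}\label{eq:burnin}
\E\sup_{A\in\cA}|\Delta(A)|\lesssim\sqrt{\kappa d/n}\qquad\text{for all }n\geq n_0:=\kappa^3d^7\log^{12}(e\kappa d).
\end{equation}
If $\tau$ is at most polynomial in $n$, the second expression lowers this threshold to $\kappa^3d$, up to logarithms. On a finite alphabet, $\tau\leq n\log|\cX|$.
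\end{remark}

The theorem follows from two bounds on the number of observations in a set of small probability. In both of them, and in all of Section \ref{sec:small}, we assume that $X$ satisfies $\kappa$-ATE, that $\cX$ is finite, that $\bar P$ charges every point of $\cX$, and that $\cB$ is a class of subsets of $\cX$ of VC dimension at most $d$.

\begin{proposition}[Small Sets]\label{prop:small}
If $\bar P(B)\leq1/n$ for all $B\in\cB$, then
\[
\E\max_{B\in\cB}N(B)\lesssim\kappa dL\big(\kappa+\log\log(3|\cB|)\big).
\]
\end{proposition}

\begin{proposition}[Very Small Sets]\label{prop:tiny}
\leavevmode
\begin{enumerate}
\item[(a)] There is $\Lambda=\Lambda(\kappa,d,n)\geq n$ with $\log\Lambda\lesssim\log(e\kappa dn)$ such that, if $\bar P(B)\leq e^{-\Lambda}$ for all $B\in\cB$, then
\[
\E\max_{B\in\cB}N(B)\lesssim\kappa^2d^4L^4\log^2(10d).
\]
\item[(b)] If $\tau<\infty$ and $\bar P(B)\leq e^{-\Lambda}$ for all $B\in\cB$ with $\Lambda=5n(1+\tau)$, then $\E\max_{B\in\cB}N(B)\leq2d+1$.
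\end{enumerate}
\end{proposition}

Part (a) is what makes the theorem distribution-free: it involves neither $|\cB|$, nor $|\cX|$, nor $\tau$.

\subsection{Reduction to Small Sets}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Changing one observation changes the supremum by at most $1/n$, so the tail bound is McDiarmid's inequality under ATE \citep[Theorem 2.4]{roth2026}. For the mean we may assume $n\geq\kappa d$, since otherwise $R/n\geq1$.

By monotone convergence we may take $\cA$ finite. Replace each $X_i$ by the atom containing it in the algebra generated by $\cA$, and discard the $\bar P$-null atoms. This preserves $\kappa$-ATE (Auxiliary Result \ref{aux:inherit}) and increases neither $\tau$ nor the VC dimension. We are thus in the setting of the two propositions.

Let $\Lambda$ be given by either part of Proposition \ref{prop:tiny}, applied with $10d$ in place of $d$. We use the nets of Auxiliary Result \ref{aux:vc}. For $A\in\cA$, let $A'$ be a nearest element of an $e^{-\Lambda}$-net. Put $\epsilon_j:=2^{-j}v$, and let $j^*\geq0$ be the first index with $\epsilon_{j^*}\leq1/n$. Let $A_0:=\emptyset$, and for $1\leq j\leq j^*$ let $A_j$ be an element nearest to $A'$ in an $\epsilon_j$-net, chosen as a function of $A'$. Then $\bar P(A_j\triangle A')\leq\epsilon_j$ for $0\leq j\leq j^*$, and
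\begin{equation}\label{eq:split}
|\Delta(A)|\leq|\Delta(A_{j^*})|+\frac{N(A_{j^*}\triangle A')}n+\frac{N(A'\triangle A)}n+\frac2n .
\end{equation}

For the first term, write
\[
\Delta(A_{j^*})=\sum_{j=1}^{j^*}\big(\Delta(A_j\setminus A_{j-1})-\Delta(A_{j-1}\setminus A_j)\big).
\]
The sets in the $j$-th summand have probability at most $3\epsilon_j$ and belong to a family of log-cardinality $\lesssim d\log(e/\epsilon_j)$. Moreover, $j^*\lesssim L$ and $\epsilon_j\geq1/(2n)$ for $1\leq j\leq j^*$. Auxiliary Result \ref{aux:bernstein} therefore gives
\[
\E\max_A|\Delta(A_{j^*})|
\lesssim\sum_{j=1}^{j^*}\left(\sqrt{\frac{\kappa d\,\epsilon_j\log(e/\epsilon_j)}n}+\frac{\kappa dL}n\right)
\lesssim\sqrt{\frac{\kappa d\,v\log(e/v)}n}+\frac{\kappa dL^2}n .
\]

The classes $\{A_{j^*}\triangle A':A\in\cA\}$ and $\{A'\triangle A:A\in\cA\}$ have VC dimension at most $10d$. The former has at most $e^{d(4+\Lambda)}$ elements, each of probability at most $1/n$. By Proposition \ref{prop:small},
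\[
\E\max_AN(A_{j^*}\triangle A')\lesssim\kappa dL\big(\kappa+\log(d\Lambda)\big).
\]
The latter class is covered by Proposition \ref{prop:tiny}. Since $n\geq\kappa d$, we have $\log(d\Lambda)\lesssim L$ in case (a) and $\log(d\Lambda)\lesssim L+\log(1+\tau)$ in case (b). Inserting these bounds in \eqref{eq:split} gives the two expressions for $R$.
\end{proof}

\section{Small Sets via Resampling}\label{sec:small}

We use the following operation in place of symmetrization.

\begin{definition}[Resampling through a Subsample]
Let a set $W\in\cB$ and an index set $S\subseteq[n]$ be random and jointly distributed with $X$. Let $Y:=(S,X_S,y)$, where $y$ is the trace of $W$ on $X_S$. We say that $W'$ is obtained by \emph{resampling $W$ through $S$} if it is drawn from the conditional law of $W$ given $Y$ using fresh randomness. That is, $W'=w(Y,\omega)$ for a fixed $\cB$-valued function $w$ and a random variable $\omega$ independent of everything constructed before.
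\end{definition}

By construction,
\begin{equation}\label{eq:samelaw}
(W',Y)\text{ has the same law as }(W,Y).
\end{equation}
In particular, $W'$ and $W$ almost surely have the same trace on $X_S$.

Throughout this section, $W_0=W_0(X)$ is a set maximizing $N$ over $\cB$. With $H:=\lceil dL\rceil$, the class $\cB$ has at most $e^H$ traces on any subsample (Auxiliary Result \ref{aux:vc}).

\subsection{Two Contraction Properties of ATE}

For $\mu\ll\nu$, write $\KL_S:=\KL(\mu_S\|\nu_S)$. By Auxiliary Result \ref{aux:inherit},
\begin{equation}\label{eq:ateKL}
\KL_S\leq\kappa\sum_{i\in S}\big(\KL_S-\KL_{S\setminus\{i\}}\big)\qquad\text{for all }S\subseteq[n].
\end{equation}

\begin{lemma}[Contraction by a Random Half]\label{lem:half}
Let $W$ be a random variable with finitely many values. Let $S$ be a uniformly random subset of $[n]$, independent of $(W,X)$. Then $\MI(W;S,X_S)\leq2^{-1/\kappa}\MI(W;X)$.
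\end{lemma}

\begin{proof}
Put $\varphi(p):=\sum_{U\subseteq[n]}p^{|U|}(1-p)^{n-|U|}\MI(W;X_U)$. Apply \eqref{eq:ateKL} to the conditional law of $X$ given $W$ and average over $W$. This yields
\[
p\varphi'(p)=\sum_Up^{|U|}(1-p)^{n-|U|}\sum_{i\in U}\big(\MI(W;X_U)-\MI(W;X_{U\setminus\{i\}})\big)\geq\frac{\varphi(p)}\kappa .
\]
Hence $p^{-1/\kappa}\varphi(p)$ is nondecreasing. Compare $p=1/2$ with $p=1$.
\end{proof}

The second property gives a weaker contraction, but it holds for fixed index sets and for arbitrarily rare events.

\begin{lemma}[Hypercontractivity between Disjoint Subsamples]\label{lem:hyper}
Let $r\geq1$ and $\delta:=1/(\kappa r)$. Let $S,S'\subseteq[n]$ be fixed disjoint sets of size at most $r$, let $E'$ be an event determined by $X_{S'}$, and let $\theta\in(0,1]$. Then $E:=\{\P(E'\mid X_S)\geq\theta\}$ satisfies
\[
\P(E)\leq\big(\theta^{-2}\,\P(E')\big)^{1+\delta}.
\]
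\end{lemma}

\begin{proof}
Assume $\P(E)>0$, so that $\P(E\cap E')\geq\theta\P(E)>0$. Let $\mu:=\nu(\cdot\mid E\cap E')$ and $U:=S\cup S'$. By data processing, $\KL_{U\setminus\{i\}}\geq\KL_{S'}$ for $i\in S$ and $\KL_{U\setminus\{i\}}\geq\KL_S$ for $i\in S'$. So \eqref{eq:ateKL} gives $\KL_U\leq\kappa r(2\KL_U-\KL_S-\KL_{S'})$, that is,
\[
\KL_S+\KL_{S'}\leq(2-\delta)\KL_U .
\]
Here $\KL_U=-\log\P(E\cap E')$, while $\KL_S\geq-\log\P(E)$ and $\KL_{S'}\geq-\log\P(E')$. Therefore $(\theta\P(E))^{2-\delta}\leq\P(E)\P(E')$, and so $\P(E)^{1-\delta}\leq\theta^{-2}\P(E')$. Raise this to the power $1+\delta$ and use $\P(E)\leq\P(E)^{1-\delta^2}$.
\end{proof}

\subsection{Resampling through Random Halves}

\begin{proof}[Proof of Proposition \ref{prop:small}]
Obtain $W_{t+1}$ by resampling $W_t$ through a fresh uniformly random set $S$. Given $(S,X_S)$, the trace $y$ takes at most $e^H$ values. By data processing, \eqref{eq:samelaw} and Lemma \ref{lem:half},
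\[
\MI(W_{t+1};X)\leq\MI(W_{t+1};Y)=\MI(W_t;Y)\leq2^{-1/\kappa}\MI(W_t;X)+H.
\]
We have $\MI(W_0;X)\leq\log|\cB|$ and $1-2^{-1/\kappa}\geq1/(2\kappa)$. After $T:=\lceil\kappa\log_2\log(3|\cB|)\rceil$ steps, therefore, $\MI(W_T;X)\leq1+2\kappa H$. The Donsker--Varadhan inequality and \eqref{eq:mgf} now give
\[
\frac{\E N(W_T)}{2\kappa}\leq\MI(W_T;X)+\max_{B\in\cB}\log\E e^{N(B)/(2\kappa)}\leq2+2\kappa H.
\]

It remains to bound the loss in each step. Condition on $(X,W_t)$. A trace on $X$ that differs from that of $W_t$ in at least $u$ places agrees with it on $S$ with probability at most $2^{-u}$. Hence
\[
\E|N(W_{t+1})-N(W_t)|\leq\sum_{u\geq1}\min\{1,e^H2^{-u}\}\leq4H.
\]
Altogether $\E N(W_0)\leq4HT+4\kappa(1+\kappa H)$, as claimed.
\end{proof}

The number of steps above grows with $|\cB|$. To remove this dependence we turn to Lemma \ref{lem:hyper}, which needs more than $\kappa r$ steps to take effect on subsamples of size $r$. With a random subsample of size $r$, however, each step may lose a fraction of order $d/r$ of the observations in the set, and this leads to bounds exponential in $\kappa d$. The subsamples must be chosen more carefully.

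\subsection{Choosing the Subsamples}\label{sec:game}

The next lemma is deterministic. Its point is that the size of the subsamples grows only like the square root of the number of steps.

\begin{lemma}[Holding a Trace in Place]\label{lem:game}
Let $H\geq1$ and $T\geq100H$ be integers, and put $m:=400TH$ and $r:=1000H\sqrt{TH}$. Let $\cC\subseteq\{0,1\}^m$ have at most $e^H$ elements. There are a partition $[m]=J_0\sqcup J_1$ and sets $S^b(\xi)\subseteq J_b$ of size at most $r$, for $\xi\in\cC$ and $b\in\{0,1\}$, with the following property. If $\xi_0,\dots,\xi_T\in\cC$ and each $\xi_t$ agrees with $\xi_{t-1}$ on $S^0(\xi_{t-1})$ or on $S^1(\xi_{t-1})$, then
\[
\sum_{t=1}^Td_H(\xi_{t-1},\xi_t)\leq104\,TH.
\]
\end{lemma}

\begin{proof}
Put $\gamma:=10\sqrt{TH}$ and $\beta:=1/(2\gamma)$. For $\xi\in\cC$, define a potential and a probability measure on $\cC$ by
\[
\Phi(\xi):=\log\sum_{\eta\in\cC}e^{-\beta d_H(\xi,\eta)}\in[0,H],\qquad\pi_\xi(\eta):=e^{-\beta d_H(\xi,\eta)-\Phi(\xi)} .
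\]
The Shannon entropy of $\pi_\xi$ equals $\beta\,\E_{\pi_\xi}d_H(\xi,\eta)+\Phi(\xi)$ and is at most $H$. Thus $\E_{\pi_\xi}d_H(\xi,\eta)\leq2\gamma H$, and the set
\[
M(\xi):=\{i\in[m]:\pi_\xi(\eta_i\neq\xi_i)\geq1/8\}
\]
has at most $16\gamma H=160H\sqrt{TH}$ elements.

\emph{Construction.} Assign each index to $J_0$ or $J_1$ by a fair coin, and independently place it in a set $Q$ with probability $\sqrt{H/T}$. We require $|Q|\leq800H\sqrt{TH}$. For all $\xi,\xi'\in\cC$ and both $b$, with $D:=\{i:\xi_i\neq\xi_i'\}$, we also require:
\begin{enumerate}
\item[(i)] if $|D|\geq\gamma$, then $D$ meets $Q\cap J_b$;
\item[(ii)] if $|D\cap M(\xi)|\geq8H$, then $D$ meets $M(\xi)\cap J_b$.
\end{enumerate}
The bound on $|Q|$ fails with probability at most $1/2$ by Markov's inequality. Each instance of (i) or (ii) fails with probability at most $e^{-5H}$, and there are at most $4e^{2H}$ instances. Since $1/2+4e^{-3}<1$, some outcome meets all requirements. Fix it and put
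\[
S^b(\xi):=J_b\cap\big(Q\cup M(\xi)\big),
\]
a set of size at most $r$.

\emph{One step.} Suppose $\xi'$ agrees with $\xi$ on $S^b(\xi)$. By (i) and (ii), $|D|<\gamma$ and $|D\cap M(\xi)|<8H$. Let $Z(\eta):=|\{i\in D:\eta_i\neq\xi_i\}|$. Then
\[
d_H(\xi',\eta)=d_H(\xi,\eta)+|D|-2Z(\eta),\qquad 2\beta Z\leq1,\qquad\E_{\pi_\xi}Z\leq|D|/8+8H.
\]
Using $e^x\leq1+2x$ on $[0,1]$, we get
\[
\Phi(\xi')-\Phi(\xi)=-\beta|D|+\log\E_{\pi_\xi}e^{2\beta Z}\leq-\beta|D|+4\beta\,\E_{\pi_\xi}Z\leq-\frac\beta2|D|+32\beta H.
\]
Equivalently, $|D|\leq4\gamma(\Phi(\xi)-\Phi(\xi'))+64H$. Summing over the $T$ steps bounds the total movement by $4\gamma H+64TH\leq104\,TH$.
\end{proof}

\subsection{Contraction at All Scales}\label{sec:verysmall}

\begin{proof}[Proof of Proposition \ref{prop:tiny}(a)]
Let $T:=\lceil(4000\kappa)^2H^3\log^2(10d)\rceil$, and let $m$ and $r$ be as in Lemma \ref{lem:game}. Put
\[
\delta:=\frac1{\kappa r},\qquad a:=4n+\log(T+1),\qquad\Lambda:=\frac{32a}\delta .
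\]
Then $\Lambda\geq n$ and $\log\Lambda\lesssim\log(e\kappa dn)$. The choice of $T$ ensures
\begin{equation}\label{eq:T}
(1+\delta/2)^T\geq e^{\delta T/4}=\exp\left(\frac{\sqrt T}{4000\kappa H^{3/2}}\right)\geq10d.
\end{equation}
We show that $\Omega:=\{N(W_0)\geq m\}$ has probability at most $1/n$. This gives $\E N(W_0)\leq m+1$, which is the claim.

\emph{Step 1: the resampled set still contains an observation.} On $\Omega$, identify $[m]$ with the first $m$ indices $i$ for which $X_i\in W_0$. Let $\cC$ be the set of traces of $\cB$ on these observations. For each value of $X$ in $\Omega$, fix a partition and sets $S^b(\cdot)$ as in Lemma \ref{lem:game}.

For $t=1,\dots,T$ we define $S_t$ and $W_t$ recursively. On $\Omega$, let $\xi_{t-1}\in\cC$ be the trace of $W_{t-1}$ and put $S_t:=S^{t\bmod2}(\xi_{t-1})$. Off $\Omega$, put $S_t:=\emptyset$. Obtain $W_t$ by resampling $W_{t-1}$ through $S_t$, and write $Y_t$ for the labeled subsample used.

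On $\Omega$, the trace $\xi_0$ is the all-ones vector. By Lemma \ref{lem:game}, the trace of $W_T$ has at least $296\,TH$ ones, whereas $r\leq100\,TH$. So there is an index $j\notin S_T$ with $X_j\in W_T$. Take the first one and put $S_{T+1}:=\{j\}$. Off $\Omega$, put $S_{T+1}:=\emptyset$. In all cases the sets $S_1,\dots,S_{T+1}$ have size at most $r$, and consecutive ones are disjoint.

\emph{Step 2: scales.} For $k\geq0$ let $h_k:=2^k\Lambda$. For $B\in\cB$, put $B^{(0)}:=\emptyset$, and for $k\geq1$ let $B^{(k)}$ be a nearest element of an $e^{-h_k}$-net of $\cB$. Then $\bar P(B\triangle B^{(k)})\leq e^{-h_k}$ for all $k\geq0$. Since $\bar P$ charges every point of the finite set $\cX$, we have $B^{(k)}=B$ for large $k$. Hence
\begin{equation}\label{eq:cover}
B\subseteq\bigcup_{k\geq0}G_k(B),\qquad G_k(B):=B^{(k+1)}\setminus B^{(k)} .
\end{equation}
In Steps 3 and 4 we fix $k$ and write $h:=h_k$ and $\theta:=e^{-\delta h/32}$. The family $\cG:=\{G_k(B):B\in\cB\}$ has at most $e^{d(4+h)}e^{d(4+2h)}\leq e^{4dh}$ members, each of probability at most $2e^{-h}$. Note that the construction in Step 1 does not depend on $k$.

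\emph{Step 3: a backward sequence of rare events.} For deterministic $G\in\cG$ and $S\subseteq[n]$ with $|S|\leq r$, define events determined by $X_S$ as follows:
\begin{align*}
E_{T+1}(G,S)&:=\{X_i\in G\text{ for some }i\in S\},\\
E_t(G,S)&:=\bigcup_{S':\ |S'|\leq r,\ S'\cap S=\emptyset}\big\{\P(E_{t+1}(G,S')\mid X_S)\geq\theta\big\},\qquad t=T,\dots,1.
\end{align*}
We regard them as subsets of $\cX^n$. First, $\P(E_{T+1}(G,S))\leq2ne^{-h}\leq e^{-h/2}$. Suppose that all events with index $t+1$ have probability at most $e^{-\ell}$, where $\ell\geq h/2$. Lemma \ref{lem:hyper} and a union bound give
\[
\P(E_t(G,S))\leq2^ne^{-(1+\delta)(\ell-\delta h/16)}\leq e^{\,n+\delta h/8-(1+\delta)\ell}\leq e^{-(1+\delta/2)\ell},
\]
because $n\leq\delta h/8$ and $\delta h/4\leq\delta\ell/2$. By induction and \eqref{eq:T},
\begin{equation}\label{eq:E1}
\P(E_1(G,S))\leq e^{-5dh}.
\end{equation}

\emph{Step 4: following the resampled set.} For $1\leq t\leq T+1$, let
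\[
q_t:=\P\big(X\in E_t(G_k(W_{t-1}),S_t)\big).
\]
By \eqref{eq:E1} and a union bound over $G$ and $S$, we have $q_1\leq2^ne^{-h}$.

Let $t\leq T$. The event defining $q_t$ is determined by $(W_{t-1},Y_t)$. By \eqref{eq:samelaw}, its probability is unchanged when $W_{t-1}$ is replaced by $W_t$. Thus
\begin{equation}\label{eq:qdiff}
q_{t+1}-q_t\leq\P\big(X\in E_{t+1}(G_k(W_t),S_{t+1})\setminus E_t(G_k(W_t),S_t)\big).
\end{equation}
The index sets and labels in \eqref{eq:qdiff} depend on the whole sample, and we remove this dependence by a union bound. Write $W_t=w(Y_t,\omega)$, with $w$ taking an arbitrary value in $\cB$ at arguments of probability zero. The event in \eqref{eq:qdiff} is contained in the union of the events
\[
\big\{X\in E_{t+1}(G,S')\setminus E_t(G,S)\big\},\qquad G=G_k\big(w((S,X_S,y),\omega)\big),
\]
over the at most $8^n$ deterministic triples $(S,S',y)$ in which $S,S'$ are disjoint sets of size at most $r$ and $y\in\{0,1\}^S$.

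Fix a triple and condition on $(X_S,\omega)$. This determines $G$ and whether $X\in E_t(G,S)$. Since $\omega$ is independent of $X$, the conditional law of $X$ is $\nu(\cdot\mid X_S)$. If $X\notin E_t(G,S)$, then by definition $E_{t+1}(G,S')$ has conditional probability less than $\theta$. Hence $q_{t+1}-q_t\leq8^n\theta$, and
\[
q_{T+1}\leq2^ne^{-h}+T8^n\theta\leq(T+1)8^ne^{-2^ka}.
\]

\emph{Step 5: summing over scales.} On $\Omega$ we have $X_j\in W_T$. By \eqref{eq:cover}, the event defining $q_{T+1}$ then occurs for some $k$. Consequently,
\[
\P(\Omega)\leq(T+1)8^n\sum_{k\geq0}e^{-2^ka}\leq2(T+1)8^ne^{-a}=2(8e^{-4})^n\leq\frac1n.\qedhere
\]
\end{proof}

Part (b) is the classical ghost sample argument, followed by a change of measure.

\begin{proof}[Proof of Proposition \ref{prop:tiny}(b)]
Let $\Omega\subseteq\cX^n$ be the set of samples with at least $2d+1$ entries in one member of $\cB$. Put $\tilde\nu:=\nu_1\otimes\dots\otimes\nu_n$ and $K:=\lfloor e^\Lambda/(2n)\rfloor$. Then $\log(K/2)\geq\Lambda-\log(8n)\geq2n(1+\tau)$, and in particular $nK+1\leq K^2$.

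Draw $K$ independent points from each $\nu_i$ and select one of them uniformly, independently over $i$. The selected vector has law $\tilde\nu$. If it lies in $\Omega$, fix a member of $\cB$ that witnesses this. With conditional probability at least $1-nKe^{-\Lambda}\geq1/2$, that set contains no unselected point. On the other hand, $\cB$ has at most $(nK+1)^d$ traces on the $nK$ points. Given these points, a trace with at least $2d+1$ ones is supported on selected points with probability at most $K^{-2d-1}$. Thus
\[
\tilde\nu(\Omega)\leq2(nK+1)^dK^{-2d-1}\leq2/K.
\]
Data processing gives $\nu(\Omega)\log(K/2)\leq\tau+\log2$. So $\nu(\Omega)\leq1/n$ and $\E N(W_0)\leq2d+1$.
\end{proof}

\section{Optimality}\label{sec:opt}

\subsection{The Leading Term}

\begin{proposition}[Matching Lower Bound]\label{prop:lower}
For all $\kappa\geq1$ and integers $d\geq1$ and $n\geq\kappa d$, there are a vector $X$ satisfying $\kappa$-ATE and a finite class $\cA$ of VC dimension $d$ with $\E\sup_{A\in\cA}|\Delta(A)|\gtrsim\sqrt{\kappa d/n}$.
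\end{proposition}

\begin{proof}
For $\kappa<2$ we use the construction with $\kappa=1$, so assume $\kappa=1$ or $\kappa\geq2$. Split $[n]$ into $d$ groups of sizes $n_j\geq n/(2d)$, and put $s_j:=\sqrt{(\kappa-1)/n_j}\leq\sqrt2$. With independent standard Gaussians $Z_i$ and $g_j$, define
\[
X_i:=\big(j,\operatorname{sign}(Z_i+s_jg_j)\big)\qquad\text{for $i$ in group $j$.}
\]
The covariance matrix of the underlying Gaussian vector has eigenvalues in $[1,\kappa]$. A Gaussian vector satisfies ATE with its condition number as the constant \citep[Lemma 2.4 and Theorem 3.1]{alz2026}. By Auxiliary Result \ref{aux:inherit}, $X$ satisfies $\kappa$-ATE.

Let $\cA:=\{U\times\{+1\}:U\subseteq[d]\}$, and let $\sigma_j$ be the sum of the signs in group $j$. By symmetry, $\E\sup_A\Delta(A)=\frac1{4n}\sum_j\E|\sigma_j|$. If $\kappa=1$, Khintchine's inequality gives $\E|\sigma_j|\gtrsim\sqrt{n_j}$. If $\kappa\geq2$, Jensen's inequality conditionally on $g_j$ gives
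\[
\E|\sigma_j|\geq n_j\,\P(|Z_1|\leq s_j|g_j|)\gtrsim n_js_j\gtrsim\sqrt{\kappa n_j}.
\]
Summing over $j$ completes the proof.
\end{proof}

\subsection{Concentration of Sums Is Not Enough}

For half-lines, bracketing turns tail bounds for fixed sets into a uniform bound. No such implication holds for general VC classes.

\begin{proposition}[Chernoff Bounds without Uniform Convergence]\label{prop:counter}
For all integers $n\geq1$ and $q\geq2$ there are a finite set $\cX$, a random vector $X\in\cX^n$ and a class $\cA$ of VC dimension at most $2$ such that
\begin{equation}\label{eq:chernoff}
\log\E\exp\Big(\sum_{j=1}^ng_j(X_j)\Big)\leq\frac12\sum_{j=1}^n\log\E e^{2g_j(X_j)}\qquad\text{for all }g_1,\dots,g_n:\cX\to\R,
\end{equation}
and yet $\sup_{A\in\cA}\Delta(A)\geq1-1/q$ almost surely.
\end{proposition}

\begin{proof}
The construction uses one-time pads. Define finite sets $\cX_1,\dots,\cX_n$ recursively. Given the earlier ones, choose a cyclic group $\Gamma_j$ of order at least $q$ with an injection $\iota_j:\prod_{i<j}\cX_i\to\Gamma_j$, and put $\cX_j:=\Gamma_j^n\times\prod_{i<j}\Gamma_i$. Let $U_j=(U_{j1},\dots,U_{jn})$ be uniform on $\Gamma_j^n$, independently over $j$, and set
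\[
V_j:=\big(U_{ij}+\iota_i(X_{<i})\big)_{i<j},\qquad X_j:=(U_j,V_j)\in\cX_j .
\]
Let $\cX$ be the disjoint union of the $\cX_j$. Let $\cA$ consist of the sets $\{x_1,\dots,x_n\}$ with $x$ in the support of $\nu$.

Every member of $\cA$ has $\bar P$-probability at most $1/q$, and one of them contains the whole sample. This gives the lower bound on the supremum. Three points that lie in a common member of $\cA$ have the form $x_h,x_i,x_j$ with $h<i<j$. The pair $(x_i,x_j)$ reveals $\iota_i(x_{<i})$, so every member containing $x_i$ and $x_j$ also contains $x_h$. Thus the VC dimension is at most $2$.

It remains to prove \eqref{eq:chernoff}. Since $X_{<i}$ is a function of $U_{<i}$, the array $(U_{ij}+\iota_i(X_{<i}))_{i,j}$ is uniformly distributed. Hence $V_1,\dots,V_n$ are independent. Moreover, $V_j$ is a function of $U_{<j}$, which is independent of $U_j$. For $\mu\ll\nu$, let $\KL[\cdot]$ denote the relative entropy between the laws, or conditional laws, of the indicated variables under $\mu$ and $\nu$. The chain rule and convexity give
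\[
\sum_j\KL[X_j]\leq\sum_j\KL[V_j]+\sum_j\KL[U_j\mid U_{<j}]\leq2\KL(\mu\|\nu).
\]
By the Gibbs variational principle, the left side of \eqref{eq:chernoff} is therefore at most
\[
\sup_\mu\sum_j\Big(\E_\mu g_j(X_j)-\tfrac12\KL(\mu_j\|\nu_j)\Big),
\]
and by the same principle this is at most the right side.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{The Fundamental Theorem of Statistical Learning}

Let the observations be labeled examples in $\mathcal Z\times\{0,1\}$. The risk of a classifier $h:\mathcal Z\to\{0,1\}$ is $\operatorname{err}(h):=\bar P\{(z,y):h(z)\neq y\}$. When the examples have a common marginal, this is the usual test error.

\begin{corollary}[Empirical Risk Minimization under ATE]
Let $\mathcal H$ be a countable class of classifiers of VC dimension $d$, and let the examples satisfy $\kappa$-ATE. Let $\epsilon,\alpha\in(0,1)$. If
\[
n\geq\max\Big\{n_0,\ C\kappa\,\frac{d+\log(2/\alpha)}{\epsilon^2}\Big\},
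\]
with $n_0$ as in \eqref{eq:burnin} and $C$ universal, then with probability at least $1-\alpha$ every empirical risk minimizer $\hat h$ satisfies $\operatorname{err}(\hat h)\leq\inf_{h\in\mathcal H}\operatorname{err}(h)+\epsilon$.
\end{corollary}

\begin{remark}
Classes of infinite VC dimension are not learnable even from independent examples. Hence, for each fixed $\kappa$, a countable class is agnostically learnable uniformly over all $\kappa$-ATE samples if and only if its VC dimension is finite.
\end{remark}

\begin{proof}
The error sets $\{(z,y):h(z)\neq y\}$ form a class of VC dimension $d$, and the excess risk is at most twice the supremum of $|\Delta|$ over this class. Apply \eqref{eq:burnin} and the tail bound of Theorem \ref{thm:main}.
\end{proof}

\subsection{Multivariate DKW-type Inequality}

\begin{corollary}[DKW-type Inequality in $\R^d$]
Let $X_1,\dots,X_n\in\R^d$ satisfy $\kappa$-ATE. Let $\hat F_n$ be their empirical distribution function and $\bar F:=\E\hat F_n$. If $n\geq n_0$, then for all $t>0$,
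\[
\P\Big(\sup_{x\in\R^d}|\hat F_n(x)-\bar F(x)|\geq C\sqrt{\kappa d/n}+t\Big)\leq2\exp(-2nt^2/\kappa).
\]
\end{corollary}

\begin{proof}
Lower orthants have VC dimension $d$. By right-continuity it suffices to consider those with rational corners, so Theorem \ref{thm:main} applies.
\end{proof}

\subsection{Uniform Central Limit Theorems}

\begin{corollary}[Asymptotic Equicontinuity]
For each $n$, let $X^{(n)}\in\cX^n$ satisfy $\kappa$-ATE, with $\kappa$ and $\bar P$ independent of $n$. Let $\cA$ be a countable class of finite VC dimension, and let $\mathbb G_n:=\sqrt n\,\Delta$ be the empirical process of $X^{(n)}$. Then
\[
\lim_{v\downarrow0}\ \limsup_{n\to\infty}\ \E\sup_{A,B\in\cA:\ \bar P(A\triangle B)\leq v}|\mathbb G_n(A)-\mathbb G_n(B)|=0.
\]
Consequently, $\mathbb G_n$ converges weakly in $\ell^\infty(\cA)$ whenever its finite-dimensional distributions converge.
\end{corollary}

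\begin{proof}
We have $\Delta(A)-\Delta(B)=\Delta(A\setminus B)-\Delta(B\setminus A)$. If $\cA$ has VC dimension at most $d$, the differences form a class of VC dimension at most $10d$. By Theorem \ref{thm:main}, the limit superior is $\lesssim\sqrt{\kappa dv\log(e/v)}$. The class $\cA$ is totally bounded by Auxiliary Result \ref{aux:vc}, so the last assertion follows from \citet[Theorems 1.5.4 and 1.5.7]{vw1996}.
\end{proof}

\section{Conclusion}\label{sec:conc}

ATE controls the mean of the uniform deviation over a countable VC class as well as its fluctuations. Any ATE estimate proved for the analysis of a Gibbs sampler is therefore also a generalization bound for data drawn from its stationary measure.

Two questions remain open. First, we do not claim that the remainder $\kappa^2d^4L^6/n$ is optimal, and we have not determined the worst-case rate for $\kappa d\leq n<n_0$. By the second expression for $R$, an example with bounded $\kappa$ that needs $d^{1+c}$ observations for some $c>0$ must have superpolynomial total correlation. Second, Proposition \ref{prop:counter} shows that Chernoff bounds for sums are too weak a hypothesis. We do not know whether McDiarmid's inequality for all functions with bounded differences, or approximate tensorization of variance, would be enough.

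\section{Appendix}

\subsection{Auxiliary Results}

\begin{auxiliary}[Traces and Nets; \citealp{sauer1972,haussler1995}]\label{aux:vc}
Let $\cA$ have VC dimension at most $d$.
\begin{enumerate}
\item It has at most $(m+1)^d$ traces on $m$ points, and at most $(em/d)^d$ if $m\geq d$.
\item For every probability measure $P$ and $\epsilon\in(0,1]$, it contains an $\epsilon$-net for the pseudometric $P(A\triangle B)$ of size at most $e(d+1)(2e/\epsilon)^d\leq(e^4/\epsilon)^d$.
\end{enumerate}
Since $(10e)^{2d}<2^{10d}$, the first item shows that the classes $\{A\triangle B\}$ and $\{A\setminus B\}$, with $A,B\in\cA$, have VC dimension at most $10d$.
\end{auxiliary}

\begin{auxiliary}[Images and Marginals]\label{aux:inherit}
If $X$ satisfies $\kappa$-ATE, then so does $X':=(\phi_1(X_1),\dots,\phi_n(X_n))$ for any measurable maps $\phi_i$, and so does every subvector $X_S$. For finite $\cX$, inequality \eqref{eq:ateKL} holds.
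\end{auxiliary}

\begin{proof}
By Jensen's inequality, $\E[\Ent(Z\mid\mathcal F)]$ decreases when $\mathcal F$ grows. Hence
\[
\E[\Ent(f(X')\mid X_{-i})]\leq\E[\Ent(f(X')\mid X'_{-i})],
\]
which proves the first claim. For subvectors, take $\phi_i$ constant for $i\notin S$; the corresponding terms vanish. Finally, for $f=d\mu_S/d\nu_S$ we have $\Ent(f(X_S))=\KL_S$ and $\E[\Ent(f(X_S)\mid X_{S\setminus\{i\}})]=\KL_S-\KL_{S\setminus\{i\}}$.
\end{proof}

The last result is the entropy method for self-bounding functions \citep[Chapter 6]{blm2013}, with ATE in place of exact tensorization.

\begin{auxiliary}[Bernstein's Inequality under ATE]\label{aux:bernstein}
Let $X$ satisfy $\kappa$-ATE. For every measurable $A$ and $|\lambda|\leq1/(2\kappa)$,
\begin{equation}\label{eq:mgf}
\log\E e^{\lambda N(A)}\leq(\lambda+2\kappa\lambda^2)\,n\bar P(A).
\end{equation}
Consequently, if $\cG$ is a finite family of sets with $\bar P(G)\leq v$ for all $G\in\cG$, then
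\[
\E\max_{G\in\cG}|\Delta(G)|\lesssim\sqrt{\frac{\kappa v\log(2|\cG|)}n}+\frac{\kappa\log(2|\cG|)}n .
\]
\end{auxiliary}

\begin{proof}
Let $Z:=e^{\lambda N(A)}$ and $\psi(\lambda):=\log\E Z$. The variable $Z_i:=Ze^{-\lambda\ind{X_i\in A}}$ depends only on $X_{-i}$. By the variational formula for entropy and the bound $e^{-\lambda}-1+\lambda\leq\lambda^2$ for $|\lambda|\leq1$,
\[
\E[\Ent(Z\mid X_{-i})]\leq\E\big[Z\log(Z/Z_i)-Z+Z_i\big]\leq\lambda^2\,\E[Z\ind{X_i\in A}].
\]
ATE gives $\lambda\psi'-\psi\leq\kappa\lambda^2\psi'$. Thus $\psi/\lambda-\kappa\psi$ is nonincreasing, with limit $n\bar P(A)$ at zero. For both signs of $\lambda$ it follows that $(1-\kappa\lambda)\psi\leq\lambda n\bar P(A)$, which implies \eqref{eq:mgf}. For $0<\lambda\leq1/(2\kappa)$, Jensen's inequality then yields
\[
\E\max_{G\in\cG}|\Delta(G)|\leq\frac{\log(2|\cG|)}{n\lambda}+2\kappa\lambda v,
\]
and it remains to optimize over $\lambda$.
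\end{proof}

\end{document}
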